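# Hessian-Aware Zeroth-Order Optimization with Near-Optimal Query Complexity for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Huang, Fang, Li and Zhang showed that a $\tau$-strongly convex function with Lipschitz Hessian can be minimized locally with $\tilde O(dk\lambda_{k+1}\tau^{-1}\log(1/\epsilon))$ function values, where $\lambda_1\ge\dots\ge\lambda_d$ are the Hessian eigenvalues. We determine the query complexity of this problem for every spectrum, up to logarithmic factors. It equals $\sum_{i=1}^d\min\{i,\sqrt{\lambda_i/\tau}\}$. In particular, removing the $k$ largest eigenvalues costs an additive $k^2$, and each remaining eigenvalue costs its square root. Our algorithm measures one small random block of the Hessian and runs momentum on logarithmically many time scales. It needs no knowledge of the spectrum, and its output is always correct. We also give a global version.

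## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1.1}$$
where $f$ is $\tau$-strongly convex and $L$-smooth, has a $\gamma$-Lipschitz Hessian, and is accessible only through its values. The cost of an algorithm is the number of values it requests.

Ye et al. (2018) proposed to draw search directions according to an approximate Hessian. They build a rank-$k$ approximation by the power method. Their local convergence theorem then yields the query complexity
$$\tilde O\Big(\frac{dk\lambda_{k+1}}{\tau}\log\frac1\epsilon\Big),\tag{1.2}$$
where $\lambda_i$ is the $i$-th largest eigenvalue of the Hessian. The factor $dk$ looks hard to avoid, since $k$ eigenvectors have that many coordinates.

We show that the eigenvectors need not be learned, and that the right measure of complexity is
$$\Phi=\sum_{i=1}^d\min\Big\{i,\sqrt{\lambda_i/\tau}\Big\}=\min_{0\le k\le d}\Big\{\frac{k(k+1)}2+\sum_{i>k}\sqrt{\lambda_i/\tau}\Big\}.\tag{1.3}$$
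The two expressions agree because $i-\sqrt{\lambda_i/\tau}$ is increasing in $i$. The table compares $\Phi$ with earlier bounds, omitting logarithmic factors. Up to a constant, $\Phi$ is never larger than any of them.

| Method | Queries | Case $\lambda_i/\tau=(d/i)^4$ |
|---|---|---|
| Nesterov and Spokoiny (2017), accelerated | $d\sqrt{L/\tau}$ | $d^3$ |
| Ye et al. (2018) | $\min_{k\ge1} dk\lambda_{k+1}/\tau$ | $d^2$ |
| Yue et al. (2023), quadratics | $\sum_i\sqrt{\lambda_i/\tau}$ | $d^2$ |
| Conjugate gradients, quadratics | $\min_k d(k+\sqrt{\lambda_{k+1}/\tau})$ | $d^{5/3}$ |
| **Upper bound (Theorem 1) and lower bound (Theorem 3)** | $\Phi$ | $d^{4/3}$ |

The algorithm has two parts. First, we minimize the Newton model over a random subspace of dimension $O(k)$, with $k$ of order $\sqrt\Phi$. This needs only the $O(k^2)$ Hessian entries on that subspace. It leaves a quadratic whose Hessian $B$ has no large eigenvalues. Second, we minimize this quadratic with random directional derivatives. Each of these injects noise into every eigendirection. Momentum buffers on geometrically spaced time scales damp each eigendirection at its own frequency, so the total effect of the noise is governed by $\operatorname{tr}B^{1/2}$.

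### 1.1 Main Contribution

(i) In the local setting of Ye et al., we improve (1.2) to $\tilde O(\Phi\log(1/\epsilon))$ (Theorem 1). The admissible initial distance is $\tau/(2\gamma)$, and the query bound does not depend on $L$.

(ii) We extend the method to arbitrary initial points, at an additional cost that does not depend on $\epsilon$ (Theorem 2).

(iii) We show that $\Omega(\Phi/\log(2d))$ queries are necessary for every prescribed eigenvalue profile, even for quadratics and constant accuracy (Theorem 3). This is a short reduction to a recent theorem of Dorn et al. (2026).

### 1.2 Related Work

Nesterov and Spokoiny (2017) analyzed random directional derivatives, with and without acceleration. Yue et al. (2023) introduced $\sum_i\sqrt{\lambda_i}$ as an effective dimension. They state the bound in the table for a heavy-ball method, and extend it to convex functions with Lipschitz Hessian. We do not use their analysis. The conjugate gradient entry combines finite differences with the outlier bound of Axelsson and Lindskog (1986). Dorn et al. (2026) proved the lower bound $\Omega(d\min\{d,\sqrt{L/\tau}\})$ for exact function values.

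Eliminating a subspace from a linear system is the deflation technique of Nicolaides (1987). Lok and Rebrova (2025) combine it with coordinate descent and a Nyström approximation. Our Lemma 1 adapts the range-finder argument of Halko et al. (2011). Dereziński and Sidford (2025) obtain nearly optimal running times for dense systems with $k$ outliers, under averaged conditions on the other eigenvalues. Their algorithms read the whole matrix, which in our model would already cost order $d^2$ queries.

Our inner iteration is a weighted form of the aggregated momentum of Lucas et al. (2019). Yarotsky (2025) showed that memory on many time scales accelerates stochastic gradient descent under power-law spectra, and analyzed the noise through a contour integral. We also work in the frequency domain, but use a positive-real identity to get non-asymptotic bounds for arbitrary spectra.

Our outer loop is an inexact Newton method (Dembo et al., 1982). The exponent $2/7$ in Theorem 2 goes back to Monteiro and Svaiter (2013). The idea of fixing the proximal parameters and amortizing the inner work appears in Kovalev and Gasnikov (2022).

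**Organization.** Section 2 sets up notation and the finite differences. Section 3 gives the algorithm, its local and global guarantees, and the lower bound. Section 4 concludes. The proofs are in the appendix, in the order of the statements.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_i(H)$ for the $i$-th largest eigenvalue of $H$. For $H\succeq\tau I$, let $\Phi_\tau(H)$ be the quantity (1.3) with $\lambda_i=\lambda_i(H)$. It is monotone in the eigenvalues, and $d\le\Phi_\tau(H)\le d^2$. The minimizer of $f$ is $x^\star$, and
$$\Phi_\star=\Phi_\tau(\nabla^2f(x^\star)).$$
Constants in $O(\cdot)$ are absolute.

### 2.2 Properties of Smoothness and Convexity

We assume that, for all $x,y\in\mathbb R^d$,
$$\tau I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\gamma\|x-y\|.$$
The numbers $\tau,L,\gamma$ are known, $\kappa=L/\tau$, and function values are exact. We use the standard consequences
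$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le\tfrac\gamma2\|y-x\|^2,\tag{2.1}$$
$$\|x-x^\star\|\le\frac{\|\nabla f(x)\|}{\tau},\qquad f(x)-f(x^\star)\le\frac{\|\nabla f(x)\|^2}{2\tau}.\tag{2.2}$$

### 2.3 Finite Differences

Fix a point $x$ and a radius $r>0$ such that
$$\gamma r\le\tau,\qquad\|\nabla^2f(x)^{-1}\nabla f(x)\|\le2r.\tag{2.3}$$
Put $\psi(s)=f(x+rs)/(\tau r^2)$, $A=\nabla^2\psi(0)$ and $c=\nabla\psi(0)$. Then $I\preceq A\preceq\kappa I$, the Hessian of $\psi$ is $1$-Lipschitz, and $s^\star=-A^{-1}c$ has norm at most $2$. Hence, for every $s$,
$$\|s\|\le2+\|As+c\|.\tag{2.4}$$

For $0<\mu\le1$ and unit vectors $u,v$, define
$$\hat c(u)=\frac{\psi(\mu u)-\psi(-\mu u)}{2\mu},\qquad \hat A(u,v)=\frac{\psi(\mu u+\mu v)-\psi(\mu u)-\psi(\mu v)+\psi(0)}{\mu^2}.$$
Extend both by positive homogeneity in each argument, and set $D(u,s)=\hat A(u,s)+\hat c(u)$.

For unit vectors, $\hat A(u,v)$ is the average of $u^\top\nabla^2\psi(\mu au+\mu a'v)v$ over $(a,a')\in[0,1]^2$. Taylor's theorem gives $|\hat c(u)-u^\top c|\le\mu^2/6$. Thus, for all vectors,
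$$|\hat A(u,v)-u^\top Av|\le\mu\|u\|\|v\|,\qquad|D(u,s)-u^\top(As+c)|\le\mu\|u\|(1+\|s\|).\tag{2.5}$$
Each of these estimates takes at most six queries.

## 3 Reduced Hessian-Aware Zeroth-Order Method

The main task is to find $s$ with $\|As+c\|\le\xi$, for a given $\xi\in(0,1]$.

Let $[S,U]$ be an orthogonal matrix, where $S$ has $m$ columns $S_1,\dots,S_m$, and put $M=S^\top AS$. For $y\in\mathbb R^{d-m}$, define the *lift* and the *reduced gradient* by
$$\ell(y)=Uy-SM^{-1}S^\top(AUy+c),\qquad g(y)=U^\top(A\ell(y)+c).$$
The lift minimizes $\frac12s^\top As+c^\top s$ over $Uy+\operatorname{range}(S)$. In particular, $S^\top(A\ell(y)+c)=0$ and $\ell(U^\top s^\star)=s^\star$. It follows that
$$A\ell(y)+c=Ug(y),\qquad g(y)=B(y-U^\top s^\star),\tag{3.1}$$
where $B=U^\top AU-U^\top ASM^{-1}S^\top AU$ is the Schur complement. If $m=d$, then $U$ is empty and $g=0$.

We never form $B$. We store only the matrix $\hat M=(\hat A(S_i,S_j))_{i,j\le m}$, and use $m$ further estimates to compute
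$$\hat\ell(y)=Uy-S\hat M^{-1}\big(D(S_i,Uy)\big)_{i\le m}.$$
With independent uniform sign vectors $u_1,\dots,u_k\in\{\pm1\}^{d-m}$, the estimated gradient is
$$\hat g(y)=\frac1k\sum_{i=1}^kD\big(Uu_i,\hat\ell(y)\big)\,u_i.\tag{3.2}$$
We will take $m\le9k$, so one lift serves a batch of $k$ directions at constant cost per direction.

Given an integer $J\ge1$ and $\beta>0$, the momentum parameters are
$$\beta_j=2^j\beta,\quad a_j=1-\beta_j\quad(0\le j\le J),\qquad w_0=\beta^2,\quad w_1=\dots=w_J=\beta^2/J.\tag{3.3}$$

**Algorithm 1 (Newton step).** The input is $(x,r,\xi)$ satisfying (2.3). Let $k_0=\max\{8,\lceil\sqrt d\rceil\}$. For $k=k_0,2k_0,4k_0,\dots$, run the following trial with fresh randomness.

1. Set
$$J=\lceil\log_2(6k)\rceil,\qquad\beta=\frac{10^{-6}}{Jk},\qquad T=\Big\lceil\frac{324}\beta\Big\rceil,$$
$$K=\Big\lceil2\log_2\frac{2100k^2}\xi\Big\rceil,\qquad\nu=\frac{\xi}{200\sqrt T},\qquad\mu=\frac\nu{16d^2\kappa}.$$
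2. If $9k\ge d$, take $m=d$ and $S=I$. Otherwise take $m=9k$, and let $S$ be an orthonormal basis of the range of a $d\times m$ standard Gaussian matrix. Compute $\hat M$ and set $y=0$.
3. If $m<d$, repeat the following epoch $K$ times. Start from $y_0=y$ and $v_0^0=\dots=v_0^J=0$. For $t=0,\dots,T-1$, compute
$$v^j_{t+1}=a_jv^j_t-w_j\,\hat g(y_t)\quad(0\le j\le J),\qquad y_{t+1}=y_t+\sum_{j=0}^Jv^j_{t+1}.\tag{3.4}$$
Then replace $y$ by $y_t$, with $t$ uniform in $\{0,\dots,T-1\}$.
4. Let $s=\hat\ell(y)$, and compute $D(u,s)$ for the $d$ standard basis vectors $u$. If the vector of these values has norm at most $\xi/2$, return $s$.

### 3.1 Properties of Estimated Gradient

The first lemma describes the reduced Hessian.

**Lemma 1.** Suppose that $9k<d$ and $k^2\ge2\Phi_1(A)$. With probability at least $1-2e^{-k/2}$,
$$I\preceq B\preceq36k^2I\qquad\text{and}\qquad\operatorname{tr}B^{1/2}\le7k^2.\tag{3.5}$$

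The second lemma separates the sampling noise from the finite-difference error.

**Lemma 2.** Fix $S$ and $y$, and write $g=g(y)$. The matrix $\hat M$ is invertible, and
$$\|A\hat\ell(y)+c\|\le\|g\|+\nu(1+\|g\|).$$
If $m<d$, then $\hat g(y)=g+\zeta+e$, where
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta^\top\preceq\frac2k\|g\|^2I,\qquad\|e\|\le\nu(1+\|g\|).$$

The third lemma bounds the response of (3.4) along an eigenvector with eigenvalue $\lambda$. Define
$$W(z)=z\sum_{j=0}^J\frac{w_j}{1-a_jz},\qquad p(z)=\frac1{1-z+\lambda W(z)}=\sum_{t\ge0}p_t(\lambda)z^t,$$
$$h(z)=\lambda W(z)p(z)=\sum_{t\ge1}h_t(\lambda)z^t.$$
The sequence $p_t$ propagates the initial gradient, and $h_t$ propagates the estimation errors.

**Lemma 3.** If $2^J\beta\le1/5$ and $1\le\lambda\le4^J$, then
$$\sum_{t\ge0}p_t(\lambda)^2\le\frac{27}\beta,\qquad\sum_{t\ge1}h_t(\lambda)^2\le3000\,J\beta\sqrt\lambda.$$

The square root is the essential point. With only the buffer $j=0$, the same proof bounds the second sum by $O(\beta\lambda)$. This would lead to $\operatorname{tr}B$ in place of $\operatorname{tr}B^{1/2}$.

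**Lemma 4.** Algorithm 1 always terminates, and its output satisfies $\|As+c\|\le\xi$. Its expected number of queries is
$$O\Big(\Phi_\tau(\nabla^2f(x))\,\log(2d)\,\log\frac{2d}\xi\Big).$$

### 3.2 Local Convergence

**Algorithm 2.** The input is $x_0$, a radius $R$ and an accuracy $\epsilon$. Set $r_0=R$ and $\xi_t=2^{-2^t}$. While $r_t>\epsilon R$, call Algorithm 1 on $(x_t,r_t,\xi_t/8)$ to obtain $s$, and set
$$x_{t+1}=x_t+r_ts,\qquad r_{t+1}=\xi_tr_t.$$
Return the last iterate $\hat x$.

**Theorem 1.** Suppose that $\|x_0-x^\star\|\le R$, $2\gamma R\le\tau$ and $0<\epsilon\le1/2$. Algorithm 2 always returns a point with $\|\nabla f(\hat x)\|\le\epsilon\tau R$. In particular,
$$\|\hat x-x^\star\|\le\epsilon R,\qquad f(\hat x)-f(x^\star)\le\tfrac12\epsilon^2\tau R^2.$$
Its expected number of queries is
$$O\Big(\Phi_\star\log(2d)\Big[\log\frac1\epsilon+\log(2d)\log\log\frac4\epsilon\Big]\Big).\tag{3.6}$$

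**Remark 1.** By (1.3), $\Phi_\star\le k^2+d\sqrt{\lambda_{k+1}/\tau}$ for all $k<d$ simultaneously. The constant $L$ affects only the difference step $\mu$, which is polynomially small in $d$, $\kappa$ and $1/\epsilon$. The radius in Theorem 1 of Ye et al. is at most $3\tau/(64\gamma)$, so our region of convergence contains theirs. For quadratics, $\gamma=0$ and $R$ is unrestricted.

### 3.3 Global Convergence

From a distant initial point, we run an accelerated proximal point method whose subproblems are solved by Algorithm 2. The procedure is given in Appendix B.2. Let $\bar\lambda_i=\sup_x\lambda_i(\nabla^2f(x))$. The eigenvectors may vary arbitrarily with $x$, and the numbers $\bar\lambda_i$ need not be known.

**Theorem 2.** Suppose that $f(x_0)-f(x^\star)\le\tau R^2/2$ for a known $R$, and let $N=1+(\gamma R/\tau)^{2/7}$. For $0<\epsilon\le1/2$, there is an algorithm that always returns $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon\tau R$. Its expected number of queries is at most (3.6) plus
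$$\tilde O\Big(dN+\sum_{i=1}^d\min\Big\{iN,\sqrt{\bar\lambda_i/\tau}\Big\}\Big),\tag{3.7}$$
where $\tilde O$ hides a fixed power of $\log(2dN)$.

The convex bound stated by Yue et al. also has two terms, one with exponent $2/7$ and one with the sum of square roots. Equation (3.7) is a strongly convex counterpart in which that sum is truncated.

### 3.4 Query Complexity Analysis

Fix $\lambda_1\ge\dots\ge\lambda_d\ge\tau$ and $R>0$, and define $\Phi$ by (1.3). Let $\mathcal F$ be the class of quadratics whose Hessian $H$ satisfies $H\succeq\tau I$ and $\lambda_i(H)\le\lambda_i$ for all $i$, and whose minimizer satisfies $\|x^\star\|\le R$.

**Theorem 3.** Suppose that a randomized algorithm makes at most $\mathcal Q$ queries and, for every $f\in\mathcal F$, returns $\hat x$ with $f(\hat x)-f(x^\star)\le\tau R^2/32$ with probability at least $2/3$. Then
$$\mathcal Q\ge\frac1{4096}\max_{1\le j\le d}\ j\min\Big\{j,\sqrt{\lambda_j/\tau}\Big\}\ge\frac{\Phi}{4096\,(1+\ln d)}.$$

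An algorithm that is always correct can be stopped at three times its worst-case expected cost, and then succeeds with probability at least $2/3$. So for $\epsilon\le1/4$, Theorems 1 and 3 match for every eigenvalue profile, up to logarithmic factors in $d$ and $1/\epsilon$.

## 4 Conclusion

Up to logarithms, the local query complexity of zeroth-order optimization under a prescribed Hessian spectrum is $\sum_i\min\{i,\sqrt{\lambda_i/\tau}\}$. It is attained without recovering any eigenvector. We have not optimized constants and make no empirical claims. The exact logarithmic factors remain open, and we do not claim that the global cost (3.7) is optimal.

## A Proof of Section 3.1

### A.1 Important Lemmas

We use two standard estimates for a standard Gaussian matrix $G$ with $m$ columns. Let $t\ge0$.

**Lemma 5** (Davidson and Szarek, 2001, Theorem II.13). If $G$ has $k\le m$ rows, then its $k$-th singular value is at least $\sqrt m-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

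**Lemma 6** (Halko et al., 2011, Propositions 10.1 and 10.3). For a fixed matrix $C$, with probability at least $1-e^{-t^2/2}$,
$$\|CG\|\le\|C\|_F+\|C\|(\sqrt m+t).$$

### A.2 Proof of Lemma 1

Write $\lambda_i=\lambda_i(A)$. If $\sqrt{\lambda_k}\ge k$, then $\Phi_1(A)\ge k(k+1)/2>k^2/2$, contrary to the assumption. Hence $\sqrt{\lambda_i}<k$ for $i\ge k$. For $i>k$, the minimum in (1.3) is therefore $\sqrt{\lambda_i}$, and
$$\sum_{i>k}\sqrt{\lambda_i}\le\frac{k^2}2,\qquad\sum_{i>k}\lambda_i\le\frac{k^3}2.\tag{A.1}$$

The Schur complement satisfies
$$y^\top By=\min_w\,(Uy+Sw)^\top A(Uy+Sw).\tag{A.2}$$
This gives $I\preceq B\preceq U^\top AU$. By interlacing, $\lambda_i(B)\le\lambda_i$.

Work in an eigenbasis of $A$, and split coordinates into the first $k$ and the rest. Then $A=\operatorname{diag}(A_1,A_2)$, and the Gaussian matrix $G$ of step 2 has row blocks $G_1,G_2$. Apply Lemmas 5 and 6 with $m=9k$ and $t=\sqrt k$. With probability at least $1-2e^{-k/2}$, the block $G_1$ has full row rank and
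$$\|G_1^\dagger\|\le k^{-1/2},\qquad\|A_2^{1/2}G_2\|\le\sqrt{k^3/2}+4k^{3/2}\le5k^{3/2}.$$

Write $Uy=(z_1,z_2)$. The vector $Uy-GG_1^\dagger z_1$ lies in $Uy+\operatorname{range}(S)$, and its first block is zero. By (A.2),
$$\sqrt{y^\top By}\le\|A_2^{1/2}(z_2-G_2G_1^\dagger z_1)\|\le k\|z_2\|+5k\|z_1\|\le6k\|y\|.$$
Thus $B\preceq36k^2I$. Use this bound for the first $k$ eigenvalues of $B$, and (A.1) for the others. We obtain $\operatorname{tr}B^{1/2}\le6k^2+k^2/2\le7k^2$. ∎

### A.3 Proof of Lemma 2

By (2.5), $\|\hat M-M\|\le d\mu\le1/2$. Since $M\succeq I$, the matrix $\hat M$ is invertible and $\|\hat M^{-1}\|\le2$.

Put $q=S^\top(AUy+c)$ and $\hat q=(D(S_i,Uy))_{i\le m}$. The decomposition $\ell(y)=Uy-SM^{-1}q$ is orthogonal. Hence (2.4) and (3.1) give
$$\max\{\|y\|,\|M^{-1}q\|\}\le\|\ell(y)\|\le2+\|g\|.$$
By (2.5), $\|\hat q-q\|\le d\mu(3+\|g\|)$. The identity
$$\hat M^{-1}\hat q-M^{-1}q=\hat M^{-1}\big[\hat q-q+(M-\hat M)M^{-1}q\big]$$
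now yields
$$\|\hat\ell(y)-\ell(y)\|\le10d\mu(1+\|g\|).\tag{A.3}$$
Since $\|A\|\le\kappa$ and $10d\kappa\mu\le\nu$, the first claim follows from (3.1).

Next, $10d\mu\le1$ implies $1+\|\hat\ell(y)\|\le4(1+\|g\|)$. For a sign vector $u$, (2.5) and (A.3) give
$$|D(Uu,\hat\ell(y))-u^\top g|\le\sqrt d\,(4\mu+10d\kappa\mu)(1+\|g\|).$$
Define $\zeta=\frac1k\sum_i(u_i^\top g)u_i-g$ and $e=\hat g(y)-g-\zeta$. Then
$$\|e\|\le14d^2\kappa\mu(1+\|g\|)\le\nu(1+\|g\|).$$
Finally, $(u^\top g)u$ has mean $g$ and covariance
$$\|g\|^2I+gg^\top-2\operatorname{diag}(g_i^2)\preceq2\|g\|^2I.$$
Averaging $k$ independent copies proves the claims on $\zeta$. ∎

### A.4 Proof of Lemma 3

Put $\omega=\beta\sqrt\lambda$, so that $\beta\le\omega\le1/5$. Note that $\lambda\sum_jw_j=2\omega^2$ and $0<a_j<1$. Let $Q(z)=1-z+\lambda W(z)$.

**Step 1: $Q$ has no zero in the closed unit disc.** Let $c_j=\lambda w_j/(1+a_j)$, so that $\sum_jc_j\le2\omega^2<2$. We have the partial fraction identities
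$$\frac z{(1+z)(1-az)}=\frac1{1+a}\Big(\frac1{1-az}-\frac1{1+z}\Big),\qquad\frac1{1+z}=\frac12+\frac12\cdot\frac{1-z}{1+z}.$$
They give
$$\frac{Q(z)}{1+z}=\Big(1-\frac12\sum_jc_j\Big)\frac{1-z}{1+z}+\sum_jc_j\Big(\frac1{1-a_jz}-\frac12\Big).$$
For $|z|\le1$ and $z\ne-1$, the first term has nonnegative real part. Each term of the last sum has positive real part, because $|a_jz|<1$. Also $Q(-1)=2-\sum_jc_j>0$. Thus $p$ and $h$ are analytic on a neighborhood of the closed disc, and Parseval's identity applies to them.

**Step 2: an exact identity.** Let $z=e^{i\theta}$ with $|\theta|\le\pi$, and write $\langle\varphi\rangle=\frac1{2\pi}\int_{-\pi}^\pi\varphi\,d\theta$. The mean value property gives $\langle\operatorname{Re}[(1+z)p]\rangle=p(0)=1$. Since $p=|p|^2\bar Q$,
$$\operatorname{Re}[(1+z)p]=|p|^2\operatorname{Re}[(1+\bar z)Q].$$
The product $(1+\bar z)(1-z)$ is purely imaginary, and
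$$\operatorname{Re}\frac{(1+\bar z)z}{1-a_jz}=\frac{\beta_j(1+\cos\theta)}{|1-a_jz|^2}.$$
We conclude that
$$\Big\langle|p|^2\sum_{j=0}^J\frac{\lambda w_j\beta_j(1+\cos\theta)}{|1-a_jz|^2}\Big\rangle=1.\tag{A.4}$$
Every term in this sum is nonnegative.

**Step 3: low frequencies.** Let $\mathcal I=\{|\theta|\le5\omega\}$, and take any $j$ with $\beta_j\le\omega$. On $\mathcal I$ we have $1+\cos\theta\ge1$ and
$$|1-a_jz|^2=\beta_j^2+a_j|1-z|^2\le26\omega^2.$$
Keeping only this $j$ in (A.4) gives $\langle\mathbf 1_{\mathcal I}|p|^2\rangle\le26\beta^2/(w_j\beta_j)$.

We use this twice. The first choice is $j=0$. The second is $j=\lfloor\log_2\sqrt\lambda\rfloor\le J$, for which $\omega/2<\beta_j\le\omega$ and $w_j\ge\beta^2/J$. Thus
$$\langle\mathbf 1_{\mathcal I}|p|^2\rangle\le\min\Big\{\frac{26}\beta,\frac{52J}\omega\Big\}.$$
Since $h=1-(1-z)p$, we have $|h|^2\le2+50\omega^2|p|^2$ on $\mathcal I$. Therefore
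$$\langle\mathbf 1_{\mathcal I}|h|^2\rangle\le4\omega+2600J\omega.$$

**Step 4: high frequencies.** Outside $\mathcal I$, put $\Delta=|1-z|$, so that $\Delta\ge2|\theta|/\pi>3\omega$. We have $\Delta\le|1-a_jz|+\beta_j\le2|1-a_jz|$. Hence $\lambda|W|\le4\omega^2/\Delta\le\Delta/2$, and
$$|p|\le\frac2\Delta\le\frac\pi{|\theta|},\qquad|h|\le\frac{8\omega^2}{\Delta^2}\le\min\Big\{1,\frac{2\pi^2\omega^2}{\theta^2}\Big\}.$$
Integrating, and using $|h|^2\le|h|$, gives
$$\langle\mathbf 1_{\mathcal I^c}|p|^2\rangle\le\frac\pi{5\omega}\le\frac1\beta,\qquad\langle\mathbf 1_{\mathcal I^c}|h|^2\rangle\le\frac{2\pi\omega}5\le2\omega.$$
Adding the bounds of Steps 3 and 4 proves the lemma. ∎

### A.5 Proof of Lemma 4

**Step 1: the test.** Let $\eta=\|As+c\|$, and let $\hat\eta$ be the norm computed in step 4 of the algorithm. By (2.4) and (2.5),
$$|\hat\eta-\eta|\le\sqrt d\,\mu(3+\eta)\le\nu(1+\eta).$$
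Recall that $\nu\le\xi/200$. If $\hat\eta\le\xi/2$, then $\eta\le\xi$, so every returned point is correct.

Conversely, suppose that $\|g(y)\|\le\xi/4$. Lemma 2 gives $\eta\le\xi/4+2\nu$. Then $\hat\eta\le\xi/4+4\nu\le\xi/2$, and the test is passed. In particular, a trial with $9k\ge d$ always succeeds, so the algorithm terminates.

**Step 2: one epoch.** Suppose that $9k<d$, and fix $S$ for which (3.5) holds. Lemma 3 applies to every eigenvalue of $B$, because $36k^2\le4^J$ and $2^J\beta\le12k\beta\le1/5$.

Condition on the start of an epoch. Write $g_t=g(y_t)$ and $\hat g(y_t)=g_t+\zeta_t+e_t$, as in Lemma 2. Consider the component along an eigenvector of $B$ with eigenvalue $\lambda$. Let $\mathsf G(z)$ and $\mathsf N(z)$ be the formal generating series of the components of $g_t$ and $\zeta_t+e_t$.

By (3.4), the series of $\sum_jv_t^j$ is $-W(\mathsf G+\mathsf N)$. Also $g_{t+1}-g_t=B\sum_jv_{t+1}^j$. Hence
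$$(1-z)\mathsf G-\mathsf G(0)=-\lambda W(\mathsf G+\mathsf N),$$
that is, $\mathsf G=p\,\mathsf G(0)-h\,\mathsf N$. In vector form,
$$g_t=p_t(B)g_0-\sum_{i<t}h_{t-i}(B)\zeta_i-\sum_{i<t}h_{t-i}(B)e_i.\tag{A.5}$$

Let $X=\sum_{t<T}\mathbb E\|g_t\|^2$. It is finite, since the epoch has finitely many outcomes. For each term in (A.5), we bound the expected squared norm summed over $t<T$.

- The first term contributes at most $27\|g_0\|^2/\beta$, by Lemma 3.
- The $\zeta_i$ are martingale differences, so the cross terms vanish. By Lemmas 2 and 3, the second term contributes at most
$$\frac2k\sum_{t\ge1}\operatorname{tr}\big(h_t(B)^2\big)\,X\le\frac2k\cdot3000J\beta\cdot7k^2X=0.042X.$$
- For each eigenvalue, $\sum_th_t^2\le3000J\beta\cdot6k\le1$, so $\sum_{t<T}|h_t|\le\sqrt T$. By Young's convolution inequality, the third term contributes at most
$$T\sum_{t<T}\mathbb E\|e_t\|^2\le2T\nu^2(T+X).$$

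Combining the three bounds gives
$$X\le\frac{81}\beta\|g_0\|^2+0.126X+6T\nu^2(T+X).$$
Since $6T\nu^2\le1/4$, we get $X\le162\|g_0\|^2/\beta+12T^2\nu^2$. The random iterate $y$ selected at the end of the epoch therefore satisfies
$$\mathbb E\|g(y)\|^2=\frac XT\le\frac12\|g_0\|^2+12T\nu^2.\tag{A.6}$$

**Step 3: one trial.** By (3.1) and (3.5), $\|g(0)\|\le72k^2$. Iterating (A.6) over the $K$ epochs gives
$$\mathbb E\|g(y)\|^2\le2^{-K}(72k^2)^2+24T\nu^2\le\frac{\xi^2}{400}.$$
By Markov's inequality, $\|g(y)\|>\xi/4$ has probability at most $0.04$. Since $k\ge8$, Lemma 1 shows that a trial with $k^2\ge2\Phi_1(A)$ fails with probability at most $0.04+2e^{-4}<0.1$.

**Step 4: the query count.** A trial uses $O(k^2)$ queries for $\hat M$, $O(k)$ queries in each of its $KT$ iterations, and $O(d)=O(k^2)$ queries for the test. Every trial has $k=O(d)$. Its cost is therefore
$$O\big(k^2\log(2d)\log(2d/\xi)\big).$$

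Let $k_*$ be the first value in the sequence with $k^2\ge2\Phi_1(A)$ or $9k\ge d$. Since $\Phi_1(A)\ge d$, we have $k_*^2=O(\Phi_1(A))$. The values $k^2$ up to $k_*^2$ form a geometric series. The trial with $k=2^ik_*$ is reached with probability at most $10^{-i}$, and $\sum_i4^i10^{-i}<2$. So the expected sum of $k^2$ over all trials is $O(\Phi_1(A))$. Finally, $\Phi_1(A)=\Phi_\tau(\nabla^2f(x))$. ∎

## B Proof of Convergence Rates

### B.1 Proof of Theorem 1

We show by induction that
$$\|x_t-x^\star\|\le r_t,\qquad\gamma r_t\le\xi_t\tau.$$
Both hold at $t=0$, where $\xi_0=1/2$. The second inequality propagates because $\xi_{t+1}=\xi_t^2$.

Let $H_t=\nabla^2f(x_t)$ and $n_t=-H_t^{-1}\nabla f(x_t)$. By (2.1),
$$\|x_t+n_t-x^\star\|\le\frac{\gamma r_t^2}{2\tau}\le\frac{r_t}4.$$
Hence $\|n_t\|\le5r_t/4$, and (2.3) holds. Undoing the rescaling in Lemma 4 gives
$$\|\nabla f(x_t)+H_t(x_{t+1}-x_t)\|\le\tau\xi_tr_t/8.$$
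It follows that $\|x_{t+1}-x_t\|\le\|n_t\|+\xi_tr_t/8\le21r_t/16$. Applying (2.1) again,
$$\|\nabla f(x_{t+1})\|\le\frac{\tau\xi_tr_t}8+\frac{441}{512}\gamma r_t^2\le\tau\xi_tr_t=\tau r_{t+1}.$$
By (2.2), this completes the induction. It also proves the accuracy claims, since at least one step is taken.

By Weyl's inequality,
$$\lambda_i(H_t)\le\lambda_i(\nabla^2f(x^\star))+\tau/2\le\tfrac32\lambda_i(\nabla^2f(x^\star)).$$
Thus $\Phi_\tau(H_t)\le2\Phi_\star$. By Lemma 4, step $t$ has expected cost $O(\Phi_\star\log(2d)[\log(2d)+2^t])$.

Since $r_t=2^{1-2^t}R$, the algorithm stops after $t_*$ steps, where $2^{t_*}\le2+2\log_2(1/\epsilon)$. Summing the costs over $t<t_*$ gives (3.6). ∎

### B.2 Proof of Theorem 2

Strong convexity gives $\|x_0-x^\star\|\le R$. If $2\gamma R\le\tau$, Theorem 1 applies directly. Otherwise put $R_1=\tau/(2\gamma)<R$. It suffices to find a point within distance $R_1$ of $x^\star$ at cost (3.7), and then to run Algorithm 2. We will use $\gamma R/\tau\le N^{7/2}$.

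Set $\sigma=\tau N^2$ and
$$F(y)=\min_x\Big\{f(x)+\frac\sigma2\|x-y\|^2\Big\}.$$
This Moreau envelope is $\sigma$-smooth, and it is strongly convex with modulus $\tau\sigma/(\tau+\sigma)\ge\tau/2$. It has the same minimizer and minimum as $f$, and $F\le f$. Its gradient is $\sigma(y-P_\sigma(y))$, where $P_\sigma(y)$ is the minimizing $x$.

**Step 1: the outer iteration.** Let $\alpha^2=\tau/(8\sigma)$, $\delta=\tau R_1/12$ and $z_0=x_0$. We use Nesterov's scheme
$$y_t=\frac{x_t+\alpha z_t}{1+\alpha},\qquad x_{t+1}=y_t-\frac{\tilde g_t}\sigma,\qquad z_{t+1}=(1-\alpha)z_t+\alpha y_t-\frac{2\alpha}\tau\tilde g_t.$$
In this proof $\tilde g_t=g_t+e_t$, with $g_t=\nabla F(y_t)$ and $\|e_t\|\le\delta$. Step 2 explains how to compute it. Define
$$\Psi_t=F(x_t)-F(x^\star)+\frac\tau4\|z_t-x^\star\|^2.$$
Then $\Psi_0\le\tau R^2$. Both $x_t$ and $z_t$, and hence their convex combinations, lie within $2\sqrt{\Psi_t/\tau}$ of $x^\star$.

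Put $\bar z_t=(1-\alpha)z_t+\alpha y_t$. Smoothness of $F$ and convexity of the squared norm give
$$F(x_{t+1})\le F(y_t)-\frac{\|g_t\|^2}{2\sigma}+\frac{\|e_t\|^2}{2\sigma},$$
$$\frac\tau4\|z_{t+1}-x^\star\|^2\le\frac{(1-\alpha)\tau}4\|z_t-x^\star\|^2+\frac{\alpha\tau}4\|y_t-x^\star\|^2-\alpha\langle\tilde g_t,\bar z_t-x^\star\rangle+\frac{\|\tilde g_t\|^2}{8\sigma}.$$
We have $\alpha(\bar z_t-x^\star)=(1-\alpha)(y_t-x_t)+\alpha(y_t-x^\star)$. By strong convexity,
$$-\alpha\langle g_t,\bar z_t-x^\star\rangle\le(1-\alpha)F(x_t)+\alpha F(x^\star)-F(y_t)-\frac{\alpha\tau}4\|y_t-x^\star\|^2.$$
For the error term,
$$\alpha\|e_t\|\|\bar z_t-x^\star\|\le\frac\alpha2\Psi_t+\frac{2\alpha\delta^2}\tau.$$
Add these inequalities, using $\|\tilde g_t\|^2\le2\|g_t\|^2+2\delta^2$ and $3/(4\sigma)\le6\alpha/\tau$. The result is
$$\Psi_{t+1}\le\Big(1-\frac\alpha2\Big)\Psi_t-\frac{\|g_t\|^2}{4\sigma}+\frac{8\alpha\delta^2}\tau.\tag{B.1}$$

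Hence $\Psi_t\le(1-\alpha/2)^t\tau R^2+\tau R_1^2/9$. In particular, $\|y_t-x^\star\|\le3R$ for all $t$. Moreover, $\|x_{t_1}-x^\star\|\le R_1$ for
$$t_1=\Big\lceil\frac2\alpha\ln\frac{8R^2}{R_1^2}\Big\rceil=O(N\log(2N)).$$

Let $s_t=\|P_\sigma(y_t)-y_t\|=\|g_t\|/\sigma$. Summing (B.1), and using $\alpha t_1R_1^2=O(R^2)$, gives $\sum_{t<t_1}s_t^2=O(R^2/N^2)$. By the Cauchy–Schwarz inequality,
$$\sum_{t<t_1}\Big(1+\frac{\gamma s_t}\sigma\Big)\le t_1+O\Big(\frac{\gamma R\sqrt{t_1}}{\tau N^3}\Big)=O(N\log(2N)).\tag{B.2}$$

**Step 2: the proximal points.** Fix $y=y_t$. For $\varsigma\ge\sigma$, let $P_\varsigma$ minimize $f_\varsigma=f+\frac\varsigma2\|\cdot-y\|^2$. We use three facts.

- The distance $\|P_\varsigma-y\|$ is nonincreasing in $\varsigma$, as one sees by comparing the two objectives at their minimizers. Hence it is at most $s_t$.
- Comparing $f_\varsigma(P_\varsigma)$ with $f_\varsigma(x^\star)$ gives $\|P_\varsigma-y\|\le\|x^\star-y\|\le3R$.
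- For $\sigma\le\varsigma'\le\varsigma$, we have $\nabla f_{\varsigma'}(P_\varsigma)=(\varsigma'-\varsigma)(P_\varsigma-y)$. Hence
$$\|P_{\varsigma'}-P_\varsigma\|\le(\varsigma/\varsigma'-1)\|P_\varsigma-y\|.\tag{B.3}$$

Theorem 1 applies to $f_\varsigma$, with parameters $(\tau+\varsigma,L+\varsigma,\gamma)$, for any radius up to $\varsigma/(2\gamma)$. Put $\rho=\sigma/(2\gamma)$, and note that $\delta/\sigma\le\rho/2$.

Start with $\varsigma=\max\{\sigma,6\gamma R\}$. Run Algorithm 2 on $f_\varsigma$ from $y$, with radius $3R$, to obtain $\hat P$ with $\|\hat P-P_\varsigma\|\le\delta/\sigma$. While $\varsigma>\sigma$, set
$$\chi=\frac\rho{2(\|\hat P-y\|+\rho)},\qquad\varsigma'=\max\Big\{\sigma,\frac\varsigma{1+\chi}\Big\}.$$
By (B.3), $\|\hat P-P_{\varsigma'}\|\le\rho/2+\delta/\sigma\le\rho$. So we may run Algorithm 2 on $f_{\varsigma'}$ from $\hat P$, with radius $\rho$, to the same absolute accuracy $\delta/\sigma$. We replace $(\varsigma,\hat P)$ by $\varsigma'$ and the new point. When $\varsigma=\sigma$, the vector $\tilde g_t=\sigma(y-\hat P)$ has error at most $\delta$.

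Throughout, $\rho/(2s_t+4\rho)\le\chi\le1/2$. The initial ratio $\varsigma/\sigma$ is at most $6N^{3/2}$. Thus this step calls Algorithm 2 at most $O((1+\gamma s_t/\sigma)\log(2N))$ times.

**Step 3: the query count.** By (B.2), there are $O(N\log^2(2N))$ calls in total. This bound holds on every run, because each call is always correct. Each call asks for a relative accuracy of at least $(2N)^{-O(1)}$. The value of $\Phi_\star$ for $f_\varsigma$ is at most
$$\sum_i\min\Big\{i,\sqrt{\frac{\bar\lambda_i+\varsigma}{\tau+\varsigma}}\Big\}\le d+\sum_i\min\Big\{i,\frac1N\sqrt{\bar\lambda_i/\tau}\Big\}.$$
Multiplying the resulting cost (3.6) by the number of calls gives (3.7). ∎

## C Proof of Section 3.4

We use the following result. It concerns randomized algorithms with Borel query and output maps, and with unrestricted query points.

**Lemma 7** (Dorn et al., 2026, Corollary 2.4). Let $n\ge1$, $0<\tau\le L'$ and $0<\varepsilon\le L'R^2/32$. Consider the quadratics on $\mathbb R^n$ with Hessian between $\tau I$ and $L'I$ and with minimizer of norm at most $R$. Suppose that an algorithm uses at most $\mathcal Q$ exact values and attains objective error at most $\varepsilon$, with probability at least $2/3$, on each of them. Then
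$$\mathcal Q\ge\frac n{4096}\min\Big\{n,\sqrt{L'/\tau},\sqrt{L'R^2/\varepsilon}\Big\}.$$

**Proof of Theorem 3.** Fix $j$, and take $n=j$, $L'=\lambda_j$ and $\varepsilon=\tau R^2/32$. For a quadratic $q$ as in Lemma 7, define
$$f(x)=q(x_1,\dots,x_j)+\frac\tau2\sum_{i>j}x_i^2.$$
The first $j$ Hessian eigenvalues of $f$ lie in $[\tau,\lambda_j]$, and the others equal $\tau$. Hence $f\in\mathcal F$.

One value of $q$ determines one value of $f$. The first $j$ coordinates of an $\varepsilon$-optimal point of $f$ form an $\varepsilon$-optimal point of $q$. Lemma 7 therefore gives
$$\min\Big\{j,\sqrt{\lambda_j/\tau}\Big\}\le\frac{4096\,\mathcal Q}j\qquad(1\le j\le d).$$
This is the first inequality. Summing over $j$ gives $\Phi\le4096\,\mathcal Q\,(1+\ln d)$, and the same summation with the maximum in place of $4096\,\mathcal Q$ gives the second. ∎
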